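# Buckley–James and Rank Z-estimators for Censored Regression are PPAD-complete, except for Gehan's

Claude

*Autonomous unpublished manuscript*

**Abstract.** When responses are censored the empirical risk cannot be evaluated, and the usual regression estimators are defined as zeros of a score. This work determines the computational complexity of such Z-estimators. Computing the Buckley–James estimator is PPAD-complete, that is, as hard as computing a Nash equilibrium. The same holds for its analogue under the $\ell_1$ loss and other convex losses. Rank estimators with a smooth nonnegative weight obey a dichotomy: Gehan's weight gives a linear program, and every other weight gives a PPAD-complete problem. Hardness persists when the score need only be made smaller than $n^{-\gamma}$, for any fixed $\gamma>0$. For the standard estimators, locating a root is hard even on iid samples from a correctly specified model.

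## 1 MOTIVATION

Censoring hides part of the empirical risk. Pelckmans, De Brabanter, Suykens and De Moor [15] proposed to learn in this situation by setting an estimate of the *risk score*, the gradient of the risk, to zero. They sought a score which is unbiased and whose zero can be found by convex programming. Their construction assigns the value zero to each censored observation with an ambiguous $\ell_1$ score, and this choice is biased. If the response and the censoring time are independent standard exponentials, the expectation of their score (36) vanishes at $\frac12\ln 3$, whereas the median is $\ln 2$. The classical remedy in a linear model is to impute the missing scores from the Kaplan–Meier estimate of the residual distribution. This gives the Buckley–James estimator [1, 11] and Ritov's extension to other losses [16]. The other classical Z-estimators invert a weighted log-rank test [19, 20].

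Computing these estimators has been troublesome from the start. The scores are discontinuous and in general not monotone, the Buckley–James iteration can cycle [1], and simulated annealing was proposed for the rank equations [12]. Fygenson and Ritov [7] characterized the monotone rank equations, of which Gehan's is the main example, and current methods still avoid the non-monotone ones [17]. The iterations of [9, 10] start from Gehan's estimate and have good asymptotic properties in a fixed model, but they need not reach a root on a given sample. Lack of monotonicity does not by itself exclude an efficient algorithm, and we know of no earlier hardness result for these estimators. The closest one is the NP-hardness of instrumental variable quantile regression [21], which concerns global minimization.

We obtain three results. First, finding a root is PPAD-complete for all imputed scores and all rank scores other than Gehan's, in the classes defined below. PPAD [13] is the class for which Nash equilibrium is complete [2, 3]. Second, for the standard scores the problem remains hard on iid samples from a correct linear model. Third, for these scores it is also hard to minimize the norm of the score, which is the other common definition of the estimators. So within the two classical families, the convex learning machine sought in [15] exists only for Gehan's weight, unless PPAD is solvable in polynomial time.

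Section 2 defines the scores and the search problem, and states the results. Section 3 proves hardness by embedding a circuit in a censored sample. As in [15], $V$ is the response, $C$ the censoring time, $Y=\min(V,C)$, and $\Delta=I(V>C)$ indicates *censoring*. An observation with $\Delta=0$ is called a *failure*. The covariate $X$ lies in $\mathbb R^D$, and $\iota_d$ is the $d$th unit vector. The dimension is part of the input.

## 2 CENSORED RISK SCORES

### 2.1 Imputed Scores and Rank Scores

Fix a sample $\{(X_i,Y_i,\Delta_i)\}_{i=1}^n$ and a parameter $\theta$, and let $e_i=Y_i-\theta^TX_i$. Let $R(t)$ be the number of residuals which are at least $t$, and $N(t)$ the number of failures with residual $t$. The fraction at risk and the left-continuous Kaplan–Meier estimate are

$$u(t)=\frac{R(t)}{n},\qquad \hat S(t)=\prod_{t'<t}\Big(1-\frac{N(t')}{R(t')}\Big).$$

At every residual, $0<u\le\hat S\le1$. Let $\hat F$ be the Kaplan–Meier distribution, with any leftover mass placed at the largest residual $e_{\max}$.

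**Definition 1 (Censored Risk Scores)** *Let $\psi$ be nondecreasing, nonconstant, and locally Lipschitz outside a finite set. Let $m(t)$ be the mean of $\psi$ under $\hat F$ conditioned on $(t,\infty)$, with $m(e_{\max})=\psi(e_{\max})$. With $\bar X$ the mean covariate, the* imputed score *is*

$$r(\theta)=-\frac1n\sum_{i=1}^n(X_i-\bar X)\big[(1-\Delta_i)\psi(e_i)+\Delta_i\,m(e_i)\big].\tag{1}$$

*Let $w(u,s)\ge0$ be continuous on $\{0<u\le s\le1\}$ and $\mathcal C^2$ in its interior. With $\bar X_j$ the mean of the $X_i$ for which $e_i\ge e_j$, the* rank score *is*

$$r(\theta)=\frac1n\sum_{j:\Delta_j=0}W_j\,(X_j-\bar X_j),\qquad W_j=w\big(u(e_j),\hat S(e_j)\big).\tag{2}$$

*The functions $\psi$ and $w$ are fixed. We assume that they can be evaluated at rational arguments in time polynomial in the input length and the number of bits requested.*

The function $\psi$ is the derivative of a convex loss. The choice $\psi(e)=e$ gives the Buckley–James estimator, and $\psi=\mathrm{sign}$ gives its $\ell_1$ version. The weight $w=1$ gives the log-rank estimator, $w=s$ the Peto–Prentice estimator, $w=\sqrt u$ that of Tarone and Ware [18], and $w=s^\rho$ those of Harrington and Fleming [8].

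A *Gehan score* is a rank score with $w$ a constant multiple of $u$. We call a score *standard* if it is imputed, or if $w$ extends to a $\mathcal C^2$ function near $(1,1)$ with $w(1,1)>0$ and $\partial_uw(1,1)\ne w(1,1)$. All examples of the previous paragraph are standard.

The two families have a common form. This is a finite sample version of an equivalence due to Ritov [16].

**Proposition 1 (Common Form)** *The imputed score equals (2) with the weights $W_j=m(e_j)-\psi(e_j)\ge0$. For both families,*

$$r(\theta)=-\frac1n\sum_{i=1}^n\alpha_iX_i,\qquad \alpha_i=A(e_i)-(1-\Delta_i)W_i,\qquad A(t)=\sum_{j:\Delta_j=0,\ e_j\le t}\frac{W_j}{R(e_j)},\tag{3}$$

*and*

$$\frac1n\sum_{i=1}^n|\alpha_i|\le 2A(\infty).\tag{4}$$

*Proof:* Expanding $\bar X_j$ and exchanging the sums turns (2) into (3). The same exchange gives $\sum_iA(e_i)=\sum_{j:\Delta_j=0}W_j\le nA(\infty)$. This proves (4) and shows that $\sum_i\alpha_i=0$.

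For the imputed score, $m$ is a step function with

$$m(t)-m(t-)=\frac{N(t)}{R(t)}\big(m(t)-\psi(t)\big),\qquad t\le e_{\max}.$$

Hence $m(t)=m(-\infty)+A(t)$, and the bracket in (1) equals $m(-\infty)+\alpha_i$. Since $\sum_i\alpha_i=0$, (1) equals (3). ■

### 2.2 Empirical Z-estimators as a Search Problem

A discontinuous score need not vanish anywhere, so the estimators are defined by a change of sign. We use a permissive version of this notion, which makes the hardness results stronger.

**Definition 2 (Roots)** *A vector $\theta$ is a $(\delta,\epsilon)$-root if, for every $d$, the cube $\{\theta':|\theta'-\theta|_\infty\le\delta\}$ contains*

1. *a point at which $r_d\le\epsilon$, and*
2. *a point at which $r_d\ge-\epsilon$.*

*It is a* root *if this holds for all $\delta,\epsilon>0$.*

*The problem ROOT takes a rational sample and rationals $\delta,\epsilon,B>0$. It asks for a $(\delta,\epsilon)$-root in $[-B,B]^D$, where condition 1 is waived if $\theta_d\le-B+\delta$ and condition 2 is waived if $\theta_d\ge B-\delta$.*

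The waivers ensure that every instance has a solution. They will be inactive on the hard instances.

**Proposition 2 (Upper Bounds)** *For every score of Definition 1, ROOT always has a solution and belongs to PPAD. For a Gehan score it can be solved in polynomial time.*

*Proof:* Take a grid of mesh $\delta'\le\delta$ on the box, and compute $r$ at a grid point $g$ with error at most $\epsilon$. Move the coordinate $g_d$ up by $\delta'$ if the computed $r_d(g)$ is nonpositive, and down by $\delta'$ otherwise. On the faces $g_d=\pm B$, move it inward instead. Linear interpolation over Kuhn's triangulation gives a map $f$ of the box into itself, which is computable in polynomial time and has a polynomial Lipschitz constant.

For such maps, a point with $|f(\theta)-\theta|_\infty<\delta'$ exists, and finding one is in PPAD [5, 13]. In each coordinate, both directions of movement must occur among the vertices of the simplex containing this point. It therefore solves ROOT.

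The second statement is known [7, 9]. A Gehan score is a subgradient of a nonnegative multiple of the convex function $\sum_{j:\Delta_j=0}\sum_i(e_i-e_j)_+$. A linear program gives a minimizer $\theta$ over the box, and the points $\theta\mp\delta\iota_d$ witness conditions 1 and 2 whenever these are required. ■

We can now state the main results.

**Theorem 1 (Dichotomy)** *Fix a score of Definition 1 which is not a Gehan score. Then ROOT is PPAD-complete.*

*Moreover, for each fixed $\gamma>0$ it is PPAD-hard to find a $(\frac1{100},n^{-\gamma})$-root anywhere in $\mathbb R^D$. This holds on samples which have a root, whose entries are bounded by a constant, and in which each $X_i$ has at most two nonzero coordinates.*

Finding an approximate stationary point of a smooth, efficiently computable function on a box lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ [6], where PLS is the class of local search problems. So unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, these Z-estimators cannot be reduced in polynomial time even to the local minimization of a nonconvex risk.

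Call a law of $(X,V,C)$ a *correct model* if $V=\theta_*^TX+\xi$, where $\xi$ has a density and is independent of $(X,C)$, and $\theta_*$ is identifiable. Algorithms read real inputs bit by bit.

**Theorem 2 (Hardness on iid Samples)** *Fix a standard score. Suppose that a randomized polynomial-time algorithm performs one of the following tasks with probability at least $1/2$, for every law and sample size such that the sample has a root with probability at least $0.99$.*

*(a) Given $n$ iid observations from a correct model, it finds a $(\frac1{100},n^{-4})$-root.*

*(b) For some fixed $\gamma,\tau>0$, given $n$ iid observations from a law within total variation distance $\tau$ of a correct model, it finds a $(\frac1{100},n^{-\gamma})$-root.*

*Then every problem in PPAD can be solved in randomized polynomial time.*

In particular, (a) covers any algorithm which locates a root to within $1/200$ in each coordinate.

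**Corollary 1 (Minimizing the Norm of the Score)** *Fix a standard score and $0<\gamma<1$. It is PPAD-hard to find $\theta$ with $|r(\theta)|_\infty\le n^{-\gamma}$, given that one exists. It is also PPAD-hard to minimize the Euclidean or the maximum norm of $r$.*

## 3 A CIRCUIT INSIDE A CENSORED SAMPLE

The proof rests on the increments $W_j/R(e_j)$ in (3). When censored residuals move past a failure, they change its risk set and hence its increment. The change is felt by every observation with a larger residual, whatever its covariate. One group of observations can thus test a linear inequality in $\theta$, while another group pushes $\theta$ in an unrelated direction according to the outcome. For a Gehan score the increments are constant, and nothing is transmitted.

### 3.1 The Construction

An instance of PURE-CIRCUIT has nodes $1,\dots,D$, each of which is the output of exactly one gate. The nodes of a gate are distinct, and cycles are allowed. One must assign values in $\{0,1,\bot\}$ subject to two kinds of gates.

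- A NOR gate has inputs $a,b$ and output $d$. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has input $a$ and outputs $d,d'$. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [4]. As in the threshold games of [4, 14], we encode gates by affine functions. Put $L_d(\theta)=\frac12-\theta_a-\theta_b$ for a NOR gate. Put $L_d(\theta)=\theta_a-\frac14$ and $L_{d'}(\theta)=\theta_a-\frac34$ for a PURIFY gate.

**The operating point.** For a rank score, let $v=w/u$.

For an imputed score, choose rationals $y_0<y_1$ near which $\psi$ is Lipschitz and for which $\psi(y_0)<\psi(y_1)$. Replacing $(X,Y)$ by $((y_1-y_0)X,\ y_0+(y_1-y_0)Y)$ reduces matters to $y_0=0$ and $y_1=1$, at the cost of a constant factor in the score. We then let $v(u,s)=(\psi(1)-\psi(0))/u$.

We fix a rational point $(u_*,s_*)$ with $v(u_*,s_*)>0$ according to the first of the following cases which applies.

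- *Case I.* The score is standard. Take $(u_*,s_*)=(1,1)$. There $\partial_uv\ne0$.
- *Case II.* $\partial_uv$ is not identically zero. Take $0<u_*<s_*<1$ with $\partial_uv(u_*,s_*)\ne0$.
- *Case III.* $v=h(s)$ with $h$ nonconstant. Take $0<u_*<s_*<1$ with $h'(s_*)\ne0$.

These cases cover every score other than Gehan's. Positivity is automatic in the last two, since a nonnegative function has zero gradient at an interior zero.

**The distribution.** Let $K$ be a large constant depending on the score, and let $\mu$ be the largest power of $\frac12$ below $(KD)^{-10}$. Put

$$p=\mu^4,\qquad \nu=\mu^5,\qquad \eta=\mu^{15},\qquad t_k=10(k+1)\eta\quad(k=0,\dots,3D).$$

Constants in $O(\cdot)$ depend only on the score. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in everything else. Note that $D\le\mu^{-1/10}$.

The error $\xi$ is uniform on each *level* $[t_k-\eta^3,t_k+\eta^3]$ with probability $p$. With the remaining probability it is uniform on the *top interval* $[1,1+\eta^3]$. We set $V=\xi$, so that $\theta_*=0$. Independently of $\xi$, a subject receives one of the following types, where $d=1,\dots,D$.

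| Type | Probability | $X$ | $C$ |
|---|---|---|---|
| sensor $d$ | $\mu$ | $-\eta^2\nabla L_d$ | $t_{3d-1}+\eta^2L_d(0)$ |
| probe $d$ | $\mu$ | $\eta^2\iota_d$ | $1/2$ |
| upper reader $(d,k)$ | $\nu$ | $c_{dk}\,\eta\,\iota_d$ | $t_k+5\eta$ |
| lower reader $(d,k)$ | $\nu$ | $-c_{dk}\,\eta\,\iota_d$ | $t_k-5\eta$ |
| lower wall $d$ | $\nu$ | $100\,\iota_d$ | $-1$ |
| upper wall $d$ | $\nu$ | $-100\,\iota_d$ | $-101$ |
| baseline | the rest | $0$ | $2$ |

Readers exist for $k\in\{0,3d-1\}$ in Cases I and II, and for $k\in\{0,3d-2,3d\}$ in Case III. Their coefficients satisfy $|c_{dk}|\le2$ and are chosen after Lemma 1. The probes only serve to make $\theta_*$ identifiable.

In Cases II and III there are also *early* subjects with $X=0$ and $Y=0$. They comprise a mass $1-s_*$ of failures and a mass $s_*-u_*$ of censored subjects. In all cases the baseline has mass $u_*-O(D\mu)$.

Call this law $P$. In Case I it is a correct model. Let $P'$ be the same law except that readers have $V=2$, so that they are always censored. Walls are always censored under both laws.

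A *cell* is a type together with an outcome: censoring, or failure in a specified level, in the top interval, or at $0$. There are $O(D^2)$ cells.

**Definition 3 (Balanced Samples)** *A sample of size $n\ge\mu^{-8}$ from the support of $P'$ is* exact *if its failure times within the levels are distinct and the frequency of each cell equals its probability. It is* balanced *if it is exact, except that in Case I a cell of probability $q$ may have any frequency within $\mu^{3.8}\sqrt q$ of $q$.*

### 3.2 The Score of a Balanced Sample

Let $\Omega=[-0.1,1.1]^D$. For $\theta\in\Omega$ the residuals are arranged as follows.

- A failure in level $k$ has its residual at distance less than $\eta$ from $t_k$.
- The censored sensors of type $d$ have residual $t_{3d-1}+\eta^2L_d(\theta)$, at distance less than $\eta$ from $t_{3d-1}$.
- Readers move by at most $2.2\eta$, so they stay in their gaps between the levels.
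- The walls of coordinate $d$ have residuals $-1-100\theta_d$ and $-1+100(\theta_d-1)$.

Define the *reading* of level $k$ as

$$H_k(\theta)=\sum_{j\text{ failing in level }k}\frac{W_j}{R(e_j)}.$$

In Cases I and II put

$$\Phi_d=H_{3d-1},\qquad \zeta=p\mu,\qquad \kappa=u_*\,\partial_uv(u_*,s_*).$$

In Case III put

$$\Phi_d=H_{3d}-H_{3d-2},\qquad \zeta=p^2\mu,\qquad \kappa=s_*h'(s_*).$$

In all cases $\kappa\neq0$.

**Lemma 1 (Reading a Gate)** *There are rationals $|\lambda_d|\le2$, computable from the circuit in polynomial time and not depending on the $c_{dk}$, with the following property. For every balanced sample and every $\theta\in\Omega$ with $|L_d(\theta)|\ge\frac1{10}$,*

$$\Phi_d(\theta)-\lambda_dH_0(\theta)=\tfrac12\kappa\zeta\,\mathrm{sign}\,L_d(\theta)+o(\zeta).\tag{5}$$

*Proof:* Let $\sigma=I(L_d(\theta)>0)$. Under $P'$, let $q_k$ be the probability of a failure in level $k$, and let $u_k$ be the probability that $Y>t_k+\eta$. Then

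$$q_k=p\big(u_*+O(D\mu)\big),\qquad u_k=u_*+O(D\mu).$$

The frequency of failures in level $k$ is $q_k+O(D\mu^{5.8})=q_k+o(p\mu)$. It is exactly $q_k$ in Cases II and III.

Consider a failure $j$ in level $k$. Put $\sigma_j=1$ if $k=3d'-1$ for some $d'$ and the censored sensors of type $d'$ are at risk at $e_j$. Put $\sigma_j=0$ otherwise. Apart from the walls, the set of subjects with residual above $t_k+\eta$ does not depend on $\theta\in\Omega$. Walls, failures in the levels and the deviations of the cell frequencies together account for a fraction $O(\mu^3)$. Hence

$$u(e_j)=u_k+\mu\sigma_j+O(\mu^3),\qquad \hat S(e_j)=s_*+O(\mu^3).\tag{6}$$

For the second estimate, the early failures contribute the factor $s_*+O(D\nu)$ and the levels contribute $1-O(Dp)$.

We claim that

$$W_j/u(e_j)=v(u_k+\mu\sigma_j,\,s_*)+O(\mu^3).\tag{7}$$

For a rank score this follows from (6). For an imputed score, $\hat F$ gives mass $O(Dp)$ to the levels. Only baseline subjects and walls are at risk in the top interval. So the mass of $\hat F$ beyond that interval is at most the number of walls divided by the number of top failures, which is $O(D\nu)$. That mass sits at a residual of at most 9. Thus $m(e_j)=\psi(1)+O(\mu^3)$, while $\psi(e_j)=\psi(0)+O(D\eta)$. This proves (7).

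*Cases I and II.* Let $k=3d-1$. Since $\eta^3<\eta^2/10$, all baseline failures in this level have $\sigma_j=\sigma$. The other failures in it have frequency $O(D\mu p)$, and changing their $\sigma_j$ changes (7) by $O(\mu)$. Summing (7) gives

$$\Phi_d=\varphi_d^\sigma+o(\zeta),\qquad \varphi_d^\sigma=q_k\,v(u_k+\mu\sigma,s_*).\tag{8}$$

Here $\varphi_d^1-\varphi_d^0=\kappa\zeta+o(\zeta)$. In the same way $H_0=\varphi+o(\zeta)$ with $\varphi=q_0v(u_0,s_*)$. Then (5) holds with

$$\lambda_d=\frac{\varphi_d^0+\varphi_d^1}{2\varphi},\tag{9}$$

which is $1+o(1)$.

*Case III.* Now $W_j/R(e_j)=h(\hat S(e_j))/n$, and the sensor is seen only through the Kaplan–Meier estimate. Put $s_k=\hat S(t_k-\eta)$.

Let $k$ be a level not of the form $3d'-1$, and let $b_j$ count its failures with residual below $e_j$. By (6),

$$\hat S(e_j)=s_k\Big(1-\frac{b_j}{nu_k}+O(p\mu^3)\Big).$$

Failures of the same type never tie within a level, so a tie contains at most $2D+1$ failures. Therefore $\sum_jb_j/n^2=q_k^2/2+O(Dp/n)$, and a Taylor expansion gives

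$$H_k=q_kh(s_k)-\beta_k+O(p^2\mu^3),\qquad \beta_k=\frac{\kappa q_k^2}{2u_k}.\tag{10}$$

For every level, $s_{k+1}/s_k=1-\sum_j1/R(e_j)+O(p^2)$, where the sum runs over its failures. Since $s_0=s_*+O(D\nu)$ and $\nu=p\mu$, (6) yields

$$s_k=\bar s_k+O(Dp\mu),\qquad \bar s_k=s_*\prod_{l<k}(1-q_l/u_l).\tag{11}$$

Now take $k=3d-2$. The argument for (8), applied to the function $1/u$, gives $s_{k+2}=\rho_\sigma s_k+o(p\mu)$, where

$$\rho_\sigma=\Big(1-\frac{q_k}{u_k}\Big)\Big(1-\frac{q_{k+1}}{u_{k+1}+\mu\sigma}\Big).$$

Let $g_\sigma(s)=q_{k+2}h(\rho_\sigma s)-q_kh(s)$. As $q_k-q_{k+2}=p\mu$ and $\rho_\sigma=1-O(p)$, we have $g_\sigma'=O(p\mu)$ near $s_*$. By (11), replacing $s_k$ with $\bar s_k$ changes $g_\sigma$ by $O(Dp^2\mu^2)=o(\zeta)$. So (10) gives

$$\Phi_d=\varphi_d^\sigma+o(\zeta),\qquad \varphi_d^\sigma=g_\sigma(\bar s_k)-\beta_{k+2}+\beta_k=O(p\mu).$$

Since $\rho_1-\rho_0=(1+o(1))\,p\mu/u_*$, we again have $\varphi_d^1-\varphi_d^0=\kappa\zeta+o(\zeta)$.

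By (10) and (11), $H_0=\varphi+O(D\zeta)$, where $\varphi=q_0h(s_*)-\beta_0$ has order $p$. Definition (9) now gives $\lambda_d=O(\mu)$. Hence $\lambda_d(H_0-\varphi)=o(\zeta)$, and (5) follows.

In all cases it suffices to compute $\lambda_d$ with error $o(\zeta/p)$. The explicit formulas allow this in polynomial time, with a difference quotient in place of $h'(s_*)$. ■

We now choose the reader coefficients so that, as a linear combination of readings,

$$\sum_kc_{dk}H_k=\mathrm{sign}(\kappa)\,(\Phi_d-\lambda_dH_0).\tag{12}$$

Let $\varrho(\theta)$ denote the distance from $\theta$ to $[0,1]^D$ in the maximum norm.

**Lemma 2 (Signs of the Score)** *There is a constant $c>0$ such that, for $K$ large enough, every balanced sample satisfies the following for each $d$.*

1. *Let $\theta\in\Omega$. If $L_d(\theta)\ge\frac1{10}$ and $\theta_d\le1$, then $r_d(\theta)\le-c\mu^{29}$. If $L_d(\theta)\le-\frac1{10}$ and $\theta_d\ge0$, then $r_d(\theta)\ge c\mu^{29}$.*
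2. *Let $\theta\in\mathbb R^D$ and $x\ge0.04$, with $\varrho(\theta)\le2x$. If $\theta_d=1+x$, then $r_d(\theta)\ge c\mu^9$. If $\theta_d=-x$, then $r_d(\theta)\le-c\mu^9$.*

*Proof:* For statement 1 we evaluate (3) type by type. Subjects with $X=0$ contribute nothing. Sensors and probes have $\alpha_i=O(1)$, so they contribute $O(\eta^2)=o(\eta\nu\zeta)$.

The values of $\alpha_i$ for the upper and the lower reader $(d,k)$ differ by exactly $H_k$. In an exact sample, the readers therefore contribute $-\eta\nu\sum_kc_{dk}H_k$ to $r_d$. In Case I their frequencies may deviate by $\mu^{6.3}$. There are then no early failures, so readers have $\alpha_i=O(Dp)$, and the resulting error is $O(\eta\mu^{6.3}Dp)=o(\eta\nu\zeta)$.

By (5) and (12), all subjects other than walls together contribute

$$-\tfrac12|\kappa|\,\eta\nu\zeta\,\big(\mathrm{sign}\,L_d(\theta)+o(1)\big),$$

and $\eta\nu\zeta\ge\mu^{29}$.

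The lower wall of coordinate $d$ contributes a nonpositive amount to $r_d$, and the upper wall a nonnegative amount. If $\theta_d\le1$, the upper wall lies below all failures and contributes zero. If $\theta_d\ge0$, the same is true of the lower wall. Statement 1 follows.

For statement 2, let $\theta_d=1+x$; the other case is symmetric. Since $|\theta|_\infty\le1+2x$, every failure has $|e_j|\le2+x$. The upper wall has residual $100x-1>2+x$, so its members have $\alpha_i=A(\infty)$. The lower wall lies below all failures, and its members have $\alpha_i=0$. For every other subject, the $d$th coordinate of $X_i$ is at most $2\eta$ in absolute value. The upper wall has frequency at least $\nu/2$, so (4) gives

$$r_d(\theta)\ge(50\nu-4\eta)\,A(\infty).$$

It remains to bound $A(\infty)$ from below by a constant times $p$. Consider the baseline failures in level 0, whose frequency has order $p$.

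For a rank score, subjects with $X\ne0$ form a fraction $O(D\mu)$ of the sample. So at these failures $(u,\hat S)=(u_*,s_*)+O(D\mu)$, whatever $\theta$ is, and their weights are bounded away from zero.

For an imputed score, $\hat F([1,\infty))\ge u(1)\ge\frac12$. By monotonicity of $\psi$, their weights are at least $\frac12(\psi(1)-\psi(e_j))$, which is again bounded away from zero. ■

**Lemma 3 (Decoding)** *For a balanced sample, let $\delta\le\frac1{100}$ and $\epsilon\le\mu^{30}$. Let $\theta$ be a $(\delta,\epsilon)$-root, or a solution of ROOT with $B=2$. Then $\varrho(\theta)<0.05$. Assigning to node $d$ the value 1 if $\theta_d>0.99$, the value 0 if $\theta_d<0.01$, and $\bot$ otherwise, solves the circuit. Furthermore, every balanced sample has a root.*

*Proof:* Suppose that $\varrho(\theta)\ge0.05$, attained for instance at $\theta_d=1+\varrho(\theta)$. Every $\theta'$ within $0.01$ of $\theta$ satisfies the hypothesis of Lemma 2.2, so $r_d(\theta')>\epsilon$. Condition 1 of Definition 2 fails, and it is not waived at this point. The case $\theta_d=-\varrho(\theta)$ is symmetric. Hence $\varrho(\theta)<0.05$, no waiver applies, and the $\delta$-cube around $\theta$ lies in $\Omega$.

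If $L_d(\theta)\ge\frac15$ and $\theta_d\le0.99$, Lemma 2.1 gives $r_d<-\epsilon$ throughout that cube, which is impossible. Together with the symmetric argument, this shows that

$$L_d(\theta)\ge\tfrac15\ \Rightarrow\ \text{node } d \text{ has value }1,\qquad L_d(\theta)\le-\tfrac15\ \Rightarrow\ \text{node } d\text{ has value }0.$$

At a NOR gate, two inputs equal to 0 give $L_d\ge0.48$, and one input equal to 1 gives $L_d\le-0.44$.

At a PURIFY gate, input 0 makes both functions at most $-0.24$, and input 1 makes both at least $0.24$. For any input, $L_d\ge\frac14$ if $\theta_a\ge\frac12$, and $L_{d'}\le-\frac14$ otherwise. So all gates are satisfied.

Finally, Proposition 2 provides solutions of ROOT with $B=2$ as $\delta,\epsilon\to0$; its existence argument does not require rational data. No waiver applies to these solutions, so any accumulation point is a root. ■

### 3.3 Proofs of the Main Results

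*Proof of Theorem 1:* Membership in PPAD is Proposition 2. The cell probabilities have a common denominator of size $O(\mu^{-9})$. Let $n$ be its smallest multiple which is at least $\max(\mu^{-8},\mu^{-30/\gamma})$. This number is polynomial in $D$.

Write down an exact sample of size $n$, with distinct rational failure times in the levels. Its entries are bounded, and each covariate has at most two nonzero coordinates. By Lemma 3 it has a root. Since $n^{-\gamma}\le\mu^{30}$, every $(\frac1{100},n^{-\gamma})$-root yields a solution of PURE-CIRCUIT. So does every solution of ROOT with these tolerances and $B=2$. ■

*Proof of Theorem 2:* We are in Case I. Draw $n\ge\mu^{-8}$ iid observations from $P'$. By Chebyshev's inequality, a given cell violates Definition 3 with probability at most $\mu^{0.4}$. The failure times are almost surely distinct. So the sample is balanced, and has a root, with probability $1-O(D^2\mu^{0.4})=1-o(1)$.

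For (a), take $n=\mu^{-8}$ and sample from the correct model $P$. Under the natural coupling, the observations agree with those from $P'$ unless some reader fails. This has probability at most

$$n\cdot O(D\nu)\cdot O(Dp)=O(D^2\mu)=o(1).$$

Moreover $n^{-4}\le\mu^{30}$.

For (b), sample from $P'$ with $n=\lceil\max(\mu^{-8},\mu^{-30/\gamma})\rceil$. The total variation distance between $P'$ and $P$ is $O(D\nu)$, which is below $\tau$ for large $K$.

In either case the sample can be simulated in polynomial time. By Lemma 3, the output of the algorithm solves the circuit with probability at least $\frac12-o(1)$. A solution of PURE-CIRCUIT can be checked, so repetition amplifies this probability. ■

*Proof of Corollary 1:* Take an exact sample in Case I, and let $\theta^\circ$ be a root. We show that $|r(\theta^\circ)|_\infty=O(D^2/n)$.

At $\theta^\circ$ no wall has a residual above $t_0+\eta$. Otherwise that wall would contribute at least a constant times $\nu p$ in absolute value to its coordinate of $r$, throughout a neighborhood of $\theta^\circ$. All other subjects contribute $O(\eta)$ to that coordinate, so $\theta^\circ$ would not be a root. Consequently, near $\theta^\circ$, the sums $A(e_i)$ with $X_i\ne0$ involve only failures in the levels, where $R\ge n/2$.

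In a small enough neighborhood of $\theta^\circ$, the order of the residuals changes only within groups which are tied at $\theta^\circ$. A group in the levels contains $O(D)$ failures, and only $O(D)$ groups contain censored subjects. The Kaplan–Meier factor of a group without censored subjects does not depend on its internal order. Any other group has the factor $1-O(D/n)$. Also, $\psi$ is continuous near 0.

It follows that, at each failure in the levels, $\hat S$ and $m$ vary by $O(D^2/n)$. The value of $u$ varies by $O(D/n)$, except at the $O(D^2)$ failures tied with a censored subject. Hence each $\alpha_i$ with $X_i\neq0$ varies by $O(D^2/n)$, except for $O(D^2)$ of them which vary by $O(1)$. By (3), $r$ varies by $O(D^2/n)$ near $\theta^\circ$. Since $\theta^\circ$ is a root, the claim follows.

Now choose $n$ polynomial in $D$ and so large that $|r(\theta^\circ)|_2\le n^{-\gamma}\le\mu^{30}$. Then points with $|r|_\infty\le n^{-\gamma}$ exist, and they include every minimizer of either norm. By Lemma 3, each of them solves the circuit. ■

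## 4 CONCLUSION

Without censoring, the zero of a convex risk score is found by convex optimization. With censoring, the classical corrections of the score turn the task into a general fixed point problem. This holds for Kaplan–Meier imputation under every loss of Definition 1, and for every smooth nonnegative rank weight except Gehan's. Unless PPAD is solvable in polynomial time, no modification of the Buckley–James iteration or of iterated reweighting can be guaranteed to reach a root in polynomial time.

The hard samples have a growing dimension, covariates on very different scales, and a multimodal error law. The results therefore do not conflict with the local asymptotic theory of a fixed model [9, 10]. The construction also lets the censoring time depend on the covariates, as the classical theory permits. It remains open whether hardness persists for Gaussian errors, or for censoring which is independent of the covariates.
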